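# Childcare Cohorts: Phantom Listings Synchronize Vacancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classroom with rolling admission would seem to have openings scattered through the year. We show that phantom listings, which stay on a waitlist after a family has found other care, can pull all the openings together. We use the childcare model of Zhong, Li and Veeraraghavan (2026), with stays of nearly fixed length in place of exponential stays. We study its steady state in a demand-rich limit, where the request rate and the offer-resolution rate grow with a fixed ratio $\varepsilon\le 1/2$. This ratio is the mean number of vacant slots.

Let stays have mean one and bounded fluctuations of size $\sigma$. For every number $K\ge2$ of slots and small $\varepsilon$ and $\sigma$, first-come-first-served offers place all $K$ openings in one window whose width has exact order $\min\{1,\varepsilon+\sigma^2/\varepsilon\}$. As $\varepsilon,\sigma\to0$, the classroom therefore becomes a single cohort if and only if $\sigma^2/\varepsilon\to0$. Offers in random order give the same utilization but leave the slots independent. In the cohort regime, the mean time to the next opening tends to $1/2$ under the first rule and to $1/(K+1)$ under the second.

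## 1 Introduction

Childcare centers often have long waitlists and empty slots at once. Zhong, Li and Veeraraghavan (2026), henceforth ZLV, explain this through *phantom listings*. Families who have made other arrangements remain listed, the center discovers this only by making an offer, and each offer takes time. ZLV calculate how many slots stand empty as a result.

We ask *when* they stand empty. Ten openings a year may come about once a month or all in one week. The difference matters to a family that needs care in a given month, and to the toddler room that must receive the departing infants. Exponential stays hide the question, because the remaining stays of enrolled children are then always independent. An age-specific room, however, can have stays of nearly fixed length, so that this year's enrollment dates become next year's vacancy dates.

Phantom listings couple these dates. Suppose the center calls the oldest listing first. After a long spell without vacancies, the head of the list is stale, and the next slot to open must work through many phantoms. A slot that opens just afterwards inherits a fresher list and fills sooner. A year later, the two openings are closer together. We determine where this process ends.

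### 1.1 Main Findings

All results concern a fixed number $K\ge 2$ of slots in the demand-rich limit of §2.2.

First, the attraction is global. Under first-come-first-served (FCFS) offers, with few vacancies and sufficiently regular stays, the steady state consists of one cohort containing every slot. Evenly spaced openings do not survive, and neither do two or more separate groups.

Second, we find the width of the cohort up to constant factors (Theorem 1). The upper bound has exponential tails and is uniform in $\varepsilon$ and $\sigma$. Together with the lower bound, it shows that as $\varepsilon,\sigma\to0$ a cohort forms exactly when the variance of a stay is small relative to the mean number of vacancies.

Third, a lottery removes the effect at no cost in utilization (Theorem 2). ZLV assume random order of service and suggest that their results may extend to other work-conserving orders. In our regime, utilization is indeed the same under FCFS, but the timing of openings is entirely different.

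### 1.2 Related Literature

**Hidden Customer Status.** The request and offer processes are those of ZLV. Related models include ticket queues (Jennings and Pender 2016) and queues with dependent service and patience times (Wu, Bassamboo and Perry 2019). These papers study congestion and throughput, whereas we study the relative phases of the servers.

**Periodicity in Service Systems.** Liu and Whitt (2011) show that the fluid model of an overloaded queue with deterministic service has uncountably many periodic regimes, selected by the initial condition. That system remembers a pattern, while ours creates one. Ao, Dong, Luo and Simchi-Levi (2026) prove that a deterministic model of memory-constrained serving cascades to a synchronized cycle outside a null set of initial states. Their coupling comes from evictions.

**Bunching and Synchronization.** The local mechanism is that of bus bunching (Newell and Potts 1964). O'Loan, Evans and Cates (1998) study a stochastic bus route by simulation and approximation, and Vismara, Chew and Saw (2021) solve a deterministic two-bus loop. Floyd and Jacobson (1994) study how timer noise breaks the synchronization of routers. Mirollo and Strogatz (1990) prove that deterministic pulse-coupled oscillators synchronize from almost every initial state. Our problem differs in that each search is random and depends on all earlier searches, and a cohort can also break apart. To our knowledge, neither the steady-state concentration on one cohort nor its width follows from earlier work.

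**Methods.** We compare the classroom with a system of sticky particles (Brenier and Grenier 1998). The comparison adapts a convexity argument of Jourdain and Reygner (2014), who treat rank-based diffusions over a finite horizon. To reach the steady state, we use a change of measure in the manner of Freidlin and Wentzell (2012) and an exponential drift bound in the manner of Hajek (1982).

## 2 A Model of Vacancy Timing

### 2.1 Slots, Listings, and Offers

**Slots.** There are $K\ge2$ slots. The unit of time is the mean stay. Stays are independent copies of $1+\sigma\xi$, where $0\le\sigma\le1/2$, $|\xi|\le1$, $\mathbb E\xi=0$ and $v:=\mathbb E\xi^2>0$. The case $\sigma=0$ is a stay of fixed length.

**Listings.** Requests arrive in a Poisson stream of rate $\lambda$. A listing is initially active with probability $p_0\in(0,1]$, and an active listing becomes phantom at rate $\theta>0$. A listing of age $w$ is thus active with probability $p_0e^{-\theta w}$. The center cannot see this status.

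**Offers.** A vacant slot with no outstanding offer contacts an uncontacted listing as soon as one is available. The offer resolves after an exponential time of rate $\gamma$. If the family was active when contacted, its child enrolls. Otherwise the listing is removed and the slot tries again. Under FCFS the oldest listing is contacted. Under random order of service (ROS) a uniformly chosen listing is contacted.

### 2.2 The Spread of Openings

Let $r_i(t)$ be the remaining stay in slot $i$, with $r_i(t)=0$ if the slot is vacant. Let $V(t)$ be the number of vacant slots. The *spread* is

$$D(t):=\text{length of the shortest arc of }\mathbb R/\mathbb Z\text{ containing }r_1(t),\dots,r_K(t).$$

If the mean stay is a year, $D$ is the shortest part of the calendar containing every slot's opening date. Evenly spaced openings have $D=1-1/K$, and a perfect cohort has $D=0$.

The system starts empty. For an event determined by the current state, its long-run probability is

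$$\bar{\mathbb P}_\lambda(\cdot):=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P(\,\cdot\text{ holds at time }s)\,ds .$$

In the *demand-rich limit*, $\lambda\to\infty$ with $\gamma=\lambda/\varepsilon$, while $\varepsilon\in(0,1/2]$ and the other parameters stay fixed. The center then contacts many families per enrollment. We always let $t\to\infty$ first and $\lambda\to\infty$ second. The relevant scale for the spread will be

$$\omega:=\varepsilon+\frac{\sigma^2}{\varepsilon}.$$

## 3 Cohort Formation Under First-Come-First-Served

### 3.1 The Freshness of the List

Let $w(t)$ be the age of the oldest uncontacted listing, and call $A(t):=\lambda p_0e^{-\theta w(t)}/\theta$ the *freshness* of the list. Each vacancy advances the head of the list through arrival dates at speed $\gamma/\lambda=1/\varepsilon$. This leads to the following *limit model* for $(A,r)$:

- Positive remaining stays decrease at unit rate.
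- Freshness satisfies $(\log A)'=\theta(V/\varepsilon-1)$.
- Each vacant slot fills at rate $\theta A/\varepsilon$ and begins a new stay.

Write $\bar{\mathbb P}$ for long-run probabilities in the limit model.

**Lemma 1 (Demand-Rich Limit).** *Under FCFS, for every closed $G\subset[0,1+\sigma]^K$,*

$$\limsup_{\lambda\to\infty}\bar{\mathbb P}_\lambda(r\in G)\le\sup\bar{\mathbb P}(r\in G),$$

*where the supremum is over initial states of the limit model. Moreover, long-run utilization tends to $1-\varepsilon/K$.*

Freshness falls while the classroom is full and rises during a search. Each search therefore shortens the searches that follow it closely.

### 3.2 One Cohort and Its Width

**Theorem 1 (Cohort Formation).** *Under FCFS there are constants $c,C>0$, depending only on $K$, $\theta$ and the law of $\xi$, such that for all $\varepsilon\in(0,1/2]$, $\sigma\in[0,1/2]$ and $h>0$:*

*(i) **All openings fall in one window.***

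$$\limsup_{\lambda\to\infty}\bar{\mathbb P}_\lambda(D\ge h\omega)\le Ce^{-ch}.$$

*(ii) **The order of the width is exact.***

$$\limsup_{\lambda\to\infty}\bar{\mathbb P}_\lambda\bigl(D\le h\min\{\omega,1\}\bigr)\le C\bigl(h^{1/3}+\varepsilon+\sigma\bigr).$$

The two terms of $\omega$ have different sources. The searches themselves take time of order $\varepsilon$. In addition, stays scatter the dates with variance of order $\sigma^2$ per cycle, while the list pulls them together by an amount of order $\varepsilon$ per cycle. These effects balance at width $\sigma^2/\varepsilon$.

The main difficulty in part (i) is to exclude arrangements with several groups, some of which are equilibria of the averaged dynamics. We show that the classroom can escape all of them at probability cost $e^{-o(1/\omega)}$, whereas a single cohort breaks apart only at cost $e^{-c/\omega}$.

**Corollary 1 (Threshold).** *Take the demand-rich limit under FCFS, and then let $\varepsilon,\sigma\to0$. The spread tends to zero in long-run probability if and only if $\sigma^2/\varepsilon\to0$.*

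The cohort requires nothing more of $\theta$ than positivity. With stays of fixed length, faster offers reduce $\varepsilon$ and improve utilization, but they also make the cohort tighter in order of magnitude.

## 4 Remedial Policy: Offers by Lottery

Under ROS, one search barely changes the composition of a long list. It therefore gives no help to the next search.

**Theorem 2 (Independent Slots).** *Fix $\varepsilon\in(0,1/2]$ and $\sigma\in[0,1/2]$, and let*

$$\pi(dx):=\frac\varepsilon K\,\delta_0(dx)+\Bigl(1-\frac\varepsilon K\Bigr)\mathbb P(1+\sigma\xi>x)\,dx,\qquad x\ge0 .$$

*Under ROS, for every continuous $f$,*

$$\lim_{\lambda\to\infty}\limsup_{t\to\infty}\Bigl|\frac1t\int_0^t\mathbb Ef(r(s))\,ds-\int f\,d\pi^{\otimes K}\Bigr|=0 .$$

*Long-run utilization tends to $1-\varepsilon/K$.*

The two rules thus fill the same number of places. They differ in how long one must wait for a place to open.

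**Corollary 2 (Time to the Next Opening).** *Take the demand-rich limit, and then let $\omega\to0$. The long-run mean of $\min_i r_i$ tends to $1/2$ under FCFS and to $1/(K+1)$ under ROS.*

**An Illustrative Example.** For ten slots and twelve-month stays, these limits are six months under FCFS and about 1.1 months under ROS. They are asymptotic values. The infant room calibrated by ZLV has $\lambda/\gamma\approx1.2$, outside the range treated here, and we make no claim about that particular room.

## 5 Concluding Remarks

In the regime studied here, a classroom that calls families in order of arrival creates its own school year. Utilization does not reveal this, and a lottery prevents it. The effect bears on mixed-age planning, because a cohort reaches the next classroom as a batch and not as a steady flow of move-ups.

Our constants are not explicit, and we do not track their dependence on $K$. We also keep the assumption of ZLV that the length of a stay is independent of the wait. Natural next questions are how waitlist verification changes the cohort, and what happens when departure dates are tied to birthdays.

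## Appendix A: Proofs from Section 3

### A.1 Proof of Lemma 1

Constants in this proof may depend on $\varepsilon$. Let $\chi(t)$ be the arrival time of the earliest uncontacted request, which may lie in the future. Put $\ell(t):=\log(\lambda p_0/\theta)-\theta(t-\chi(t))$, so that $A=e^\ell$. Let $V_o$ count outstanding offers.

Each contact reaches an active family with probability $\theta e^\ell/\lambda$, and then raises $\chi$ by an independent exponential variable of mean $1/\lambda$. Offers resolve at rate $\gamma V_o$. In any interval, the numbers of contacts and resolutions differ by at most $K$. Successive active contacts by one slot are at least $1/2$ apart.

*Finite horizons.* Suppose $(\ell(0),r(0))$ converges as $\lambda\to\infty$, and no offer to an active family is initially outstanding. The functional law of large numbers gives

$$\ell(t)-\ell(0)-\theta\int_0^t(V_o/\varepsilon-1)\,ds\to0$$

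in probability, uniformly on bounded intervals. Hence, with probability tending to one, the list stays nonempty and $V_o=V$.

A slot holding a phantom offer makes an active contact at rate $\gamma\theta e^\ell/\lambda=\theta A/\varepsilon$. The first contact at each of the boundedly many openings is active with probability $O(1/\lambda)$. Each active offer resolves in time $o(1)$. Drive both models with the same unit exponential clocks and the same stays. Induction on the enrollments shows that their times converge. Thus $(A(s),r(s))$ converges in law to the limit model for each fixed $s$.

*Tightness.* Let $\Delta:=\chi(4)-\chi(0)$, so $\ell(4)-\ell(0)=\theta(\Delta-4)$. The number of contacts is dominated by $K$ plus a Poisson variable of mean $4K\gamma$. Hence $\mathbb E\Delta^2$ is bounded uniformly in the state and in $\lambda\ge1$.

**Case 1:** $\ell(0)>L$. Each contact in $[0,4]$ is active with probability at least $\theta e^{L-4\theta}/\lambda$, and at most $9K$ contacts are active. Wald's identity gives $\mathbb E\Delta\le9Ke^{4\theta-L}/\theta\le1$ for large $L$.

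**Case 2:** $\ell(0)<-L$. We have $\ell\le-L+\theta\Delta$ on $[0,4]$. As $L,\lambda\to\infty$, with probability tending to one, the list stays nonempty, no new active contact occurs, and the initial offers resolve by time $1/2$. All slots are then vacant on $[2,4]$. Since $2K/\varepsilon\ge8$, we get $\mathbb E\Delta\ge7$ for large $L$ and $\lambda$.

Together the cases give $\mathbb E[\ell(4)^2-\ell(0)^2]\le C-6\theta|\ell(0)|$. So the long-run mean of $|\ell|$ is bounded uniformly in large $\lambda$, and $\mathbb E\ell(t)^2=O(t)$.

The second bound gives $\mathbb E\chi(t)/t\to1$. By Wald's identity, the long-run mean of $V_o$ is therefore $\varepsilon$. The first bound shows that the long-run probability of an empty list vanishes as $\lambda\to\infty$. This proves the utilization claim.

*Interchange of limits.* Choose $\lambda\to\infty$ and $t_\lambda\to\infty$ realizing the upper limit in the lemma, with $t_\lambda$ large enough for the preceding bounds. Let $T_\lambda$ be uniform on $[0,t_\lambda]$. An active offer is outstanding at $T_\lambda$ with probability $O(1/\gamma)$. Along a subsequence, $(A,r)(T_\lambda)$ converges in law to some $\mu$ with $0<A<\infty$.

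For fixed $s$, the laws of $T_\lambda$ and $T_\lambda+s$ differ by at most $s/t_\lambda$ in total variation. The upper limit is therefore at most $\mathbb P_\mu(r(s)\in G)$ for every $s$. Average over $s$ and apply the reverse Fatou lemma. ∎

### A.2 Auxiliary Results

From here through §A.3 we work in the limit model. Constants $c,C$ depend only on $K$, $\theta$ and the law of $\xi$ unless stated otherwise. We often use

$$\varepsilon\le\omega,\qquad 2\sigma\le\omega,\qquad\varepsilon^2+\sigma^2=\varepsilon\omega .$$

After discarding an initial interval, we may start at an enrollment epoch $t_0$. The origin of time is arbitrary. Let $t_1<t_2<\cdots$ be the later enrollment times, with stays $1+\sigma\xi_k$. The total enrollment rate is $H:=\theta AV/\varepsilon$. The *marks* $E_k:=\int_{t_{k-1}}^{t_k}H\,dt$ are independent unit exponentials, independent of the $\xi_k$. A *step* is one enrollment, and a *cycle* is $K$ steps.

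The $k$th search starts at the first time $s_k\ge t_{k-1}$ with $V\ge1$. Define

$$\tau_k:=t_k-s_k,\qquad \beta_k:=\frac1\varepsilon\int_{s_k}^{t_k}V\,dt,\qquad a_k:=A(s_k),\qquad A_k:=A(t_k).$$

Then $\tau_k\le\varepsilon\beta_k$.

Define $x^k=(x^k_i)_{i\in\mathbb Z}$ as follows. Its entries $x^k_{k+1}\le\dots\le x^k_{k+K}$ are the sorted values of $t_k+r_i(t_k)$, and $x^k_{i+K}=x^k_i+1$. Thus $s_{k+1}=x^k_{k+1}$, and $x^k_{i+1}\ge x^k_i-\sigma$ for every $i$. Let

$$\mathcal X:=\{z\in\mathbb R^{\mathbb Z}:z_i\le z_{i+1},\ z_{i+K}=z_i+1\}.$$

Differences of such sequences are $K$-periodic. Norms and inner products are Euclidean over one period.

**Lemma 2 (Pathwise Bounds).** *Put $q:=e^{-\theta/2}$. There are times $t_j'\in[s_j,t_j]$ such that*

$$a_k=A_0e^{-\theta(s_k-t_0)}+\sum_{1\le j<k}E_je^{-\theta(s_k-t_j')},\qquad 0\le\beta_k-\frac1\theta\log\Bigl(1+\frac{E_k}{a_k}\Bigr)\le\tau_k. \tag{1}$$

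*Moreover,*

$$A_k\ge E_k/2,\qquad A_{k+K}\le qA_k+E_{k+1}+\dots+E_{k+K}, \tag{2}$$

$$\beta_k\le\frac2\theta\log\Bigl(1+\frac{e^{2\theta}E_k}{A_{k-1}}\Bigr)\le\zeta_k:=\frac2\theta\log\Bigl(1+\frac{2e^{2\theta}E_k}{E_{k-1}}\Bigr), \tag{3}$$

*where the last inequality is for $k\ge2$. Finally, $\max_i|x_i^k-x_i^{k-1}|\le\tau_k+3\sigma$, and for $z\in\mathcal X$ and $u:=x^{k-1}-z$,*

$$|x^k-z|^2\le|u|^2+2u_k(\varepsilon\beta_k+\sigma\xi_k)+4(\varepsilon^2\beta_k^2+\sigma^2). \tag{4}$$

*Proof.* Solving $A'=H-\theta A$ and using the mean value theorem gives the formula for $a_k$. It also gives $e^{\theta\tau_k}A_k=a_k+E_ke^{\theta(t_k'-s_k)}$. Since $\theta\beta_k=\log(A_k/a_k)+\theta\tau_k$, the rest of (1) follows.

During a search, $\theta A=\varepsilon H/V\le H/2$, so $A_k\ge E_k/2$. Among $K+1$ consecutive enrollments two use the same slot, so $t_{k+K}-t_k\ge1/2$. This gives (2). For (3), use (1), $\tau_k\le\beta_k/2$ and $s_k-t_{k-1}\le2$.

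The sequence $x^k$ is obtained from $x^{k-1}$ by three operations, each extended periodically:

1. Raise entries $k,\dots,k+K-1$ to at least $t_k$.
2. Add $\sigma\xi_k$ to entry $k$.
3. Sort entries $k+1,\dots,k+K$.

Sorting only permutes values in $[t_k+1-\sigma,t_k+1+\sigma]$, which gives the bound on the increments.

The displacements in the first operation are nonnegative and sum to $\varepsilon\beta_k$. An entry $j$ that moves has $x_j^{k-1}\le x_k^{k-1}+\tau_k$ and $z_j\ge z_k$, so $u_j\le u_k+\tau_k$. After two operations, the squared distance to $z$ is therefore at most

$$|u|^2+2\varepsilon\beta_k(u_k+\tau_k)+2u_k\sigma\xi_k+(\varepsilon\beta_k+\sigma)^2 .$$

Sorting cannot increase the distance to a nondecreasing sequence. This proves (4). ∎

Each $\zeta_k$ has a finite exponential moment, because $\mathbb P(E_k/E_{k-1}>x)=1/(1+x)$.

**The averaged flow.** For $z\in\mathcal X$ and independent unit exponentials $(E_j)_{j\in\mathbb Z}$, set

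$$Z_i:=\sum_{j<i}E_je^{-\theta(z_i-z_j)},\qquad B_i(z):=\frac1\theta\log\Bigl(1+\frac{E_i}{Z_i}\Bigr),\qquad b_i(z):=\mathbb EB_i(z).$$

A *cluster* is a maximal run of equal entries of $z$, with indices identified modulo $K$. In the *flow*, each cluster moves at the average of $b_i(z)$ over its members. Clusters merge when they meet.

We also use two perturbations, each attached to one cluster $S$ and run only before any collision:

- In *type I*, the marks $E_j$ with $j\in S$ have mean $1/2$.
- In *type II*, $v$ is subtracted from $b_i$ for $i\in S$.

A *piece* is a segment of the flow, or of a perturbed flow, whose clusters do not change before its final time.

**Lemma 3 (Merging).** *The perturbed and unperturbed drifts are bounded and Lipschitz. Along any piece, with $b$ its drift,*

$$\langle x-z,\dot z-b(z)\rangle\ge-C\sigma \tag{5}$$

*whenever $x_{i+K}=x_i+1$ and $x_{i+1}\ge x_i-\sigma$ for all $i$.*

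*Fix either type of perturbation. From every $z\in\mathcal X$, finitely many pieces lead to a single cluster, and the total duration of the perturbed pieces can be made arbitrarily small.*

*Proof.* Boundedness follows from $Z_i\ge e^{-\theta}E_{i-1}$. The derivative of $B_i$ in a periodic direction $u$ is

$$\frac{E_i}{Z_i+E_i}\sum_{j<i}\frac{E_je^{-\theta(z_i-z_j)}}{Z_i}\,(u_i-u_j). \tag{6}$$

Its absolute value is at most $\operatorname{osc}u:=\max u-\min u$. So the drifts are Lipschitz.

Within a cluster, $Z_{i+1}=Z_i+E_i$ and the marks have the same law. Hence $b_i\ge b_{i+1}$. On a cluster $\{i,\dots,j\}$, the sums $R_l:=\sum_{p=i}^l(b_p-\dot z_p)$ are therefore nonnegative, with $R_j=0$. By summation by parts, this cluster contributes $\sum_{l=i}^{j-1}R_l(x_{l+1}-x_l)\ge-C\sigma$ to the inner product. This proves (5).

Now let $z,z'$ be unperturbed solutions with the same clusters, and put $u:=z-z'$. For $i-K\le j<i$ we have $z_i-z_j\le1$. Also $Z_i\le\sum_{j<i}E_je^{-\theta\lfloor(i-j)/K\rfloor}$. So the expected coefficient of each of these $K$ terms in (6) is at least some $c>0$, uniformly on $\mathcal X$.

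Integrate (6) along the segment from $z'$ to $z$. If $i$ maximizes $u$, then $b_i(z)-b_i(z')\ge c\operatorname{osc}u$. If $i$ minimizes $u$, then $b_i(z)-b_i(z')\le0$. Since $u$ is constant on clusters,

$$\frac d{dt}\operatorname{osc}u\ge c\operatorname{osc}u$$

for almost every time before a collision. But $\operatorname{osc}u\le1$. Thus two solutions with the same clusters that never collide differ by a translation.

Call a configuration with at least two clusters *rigid* if its flow never has a collision. Rigid configurations with given clusters are translates of one another. Comparing a solution with its own time shift shows that all clusters of a rigid configuration have the same velocity.

Perturb a rigid configuration at a cluster $S$. Type II lowers the velocity of $S$ and leaves the others unchanged. For type I, note that on a cluster $\{i,\dots,j\}$,

$$\theta\sum_{l=i}^jB_l=\log\Bigl(1+\frac{E_i+\dots+E_j}{Z_i}\Bigr).$$

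Halving the marks of $S$ strictly lowers this quantity for $S$, because $Z_i$ also contains marks from another cluster. It raises the quantity for every other cluster.

In either case the velocities become unequal. After any sufficiently short positive time, the configuration has the same clusters and is not a translate of the original. It is therefore not rigid, and the unperturbed flow leads to a collision. At most $K-1$ collisions are needed. ∎

Each piece has a corresponding law $\mathbb Q$ for the classroom. For an unperturbed piece, $\mathbb Q=\mathbb P$. For type I, the marks $E_k$ with $k\in S$ have mean $1/2$. Type II is used only when $\sigma>\varepsilon$. There the law of $\xi_k$, for $k\in S$, is reweighted by $1-(\varepsilon/\sigma)\xi_k$, so that $\mathbb E_{\mathbb Q}[\sigma\xi_k]=-\varepsilon v$.

**Lemma 4 (Tracking).** *Fix a piece $z(s)$, $0\le s\le T$. Consider a sequence of systems with $\omega\to0$, $x^0\to z(0)$ and $\log A_0$ bounded. Put $N:=K\lfloor T/\varepsilon\rfloor$. Under $\mathbb Q$, $x^N\to z(T)$ in probability and $\log A_N$ is tight.*

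*Proof.* Constants may depend on the piece and on the bound for $\log A_0$. Tightness follows from (2). By (3), the $\beta_k$ have a uniformly bounded exponential moment. Hence $\tau^*:=\max_{k\le N}\tau_k\to0$ in probability.

Put $z^k:=z(\varepsilon k/K)$, $u^k:=x^k-z^k$ and $e_k:=\max_{j\le k}|u^j|$. Stop at the first step with $e_k>1$. We have $z^k-z^{k-1}=(\varepsilon/K)\dot z+O(\varepsilon^2)$. So (4), (5) and the increment bound of Lemma 2 give

$$|u^k|^2-|u^{k-1}|^2\le2u_k^{k-1}(\varepsilon\beta_k+\sigma\xi_k)-\frac{2\varepsilon}K\langle u^{k-1},b(z^{k-1})\rangle+C\bigl(\varepsilon^2(1+\beta_k^2)+\sigma^2\bigr). \tag{7}$$

The last terms have expected sum $O(\omega)$. The stopped martingale $\sum u_k^{k-1}\sigma(\xi_k-\mathbb E_{\mathbb Q}\xi_k)$ has variance $O(\omega)$. By Doob's inequality it is uniformly negligible.

Define $\hat\beta_k:=\theta^{-1}\log(1+E_k/\hat a_k)$, where

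$$\hat a_k:=A_0e^{-\theta(z_k^{k-1}-t_0)}+\sum_{1\le j<k}E_je^{-\theta(z_k^{k-1}-z_j^{j-1})}.$$

Since $s_j=x_j^{j-1}$, equation (1) gives $|\log(a_k/\hat a_k)|\le\theta(2e_{k-1}+\tau^*)$. Therefore

$$|\beta_k-\hat\beta_k|\le2e_{k-1}+2\tau^*. \tag{8}$$

Let $\mathbf 1_k$ be the indicator of the residue class of $k$, and put

$$G_k:=\Bigl(\hat\beta_k+\frac\sigma\varepsilon\mathbb E_{\mathbb Q}\xi_k\Bigr)\mathbf 1_k-\frac1Kb(z^{k-1}).$$

We claim that $\varepsilon\sum_{k\le n}\langle u^{k-1},G_k\rangle\to0$ in probability, uniformly in $n\le N$ up to the stopping step.

The $G_k$ are bounded in $L^2$, because $\hat a_1\ge c$ and $\hat a_k\ge cE_{k-1}$ for $k\ge2$. Fix $m$ and divide the steps into blocks of length $mK$. Within a block, $u$ varies by at most $Cm(\tau^*+\sigma+\varepsilon)$. Up to an error tending to zero in probability, the sum is thus bounded in absolute value by

$$\varepsilon\sum_{\text{blocks}}\Bigl|\sum_{k\in\text{block}}G_k\Bigr|. \tag{9}$$

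Consider the block containing step $\lfloor Ks/\varepsilon\rfloor$, for $0<s<T$. For each fixed lag $k-j$, the exponent in $\hat a_k$ converges to the corresponding exponent in $Z_k$ at $z(s)$. Also,

$$z_k^{k-1}-z_j^{j-1}\ge\lfloor(k-j)/K\rfloor-C\varepsilon(k-j),$$

so the weights are geometrically dominated and the $A_0$ term vanishes. The $\hat\beta_k$ in this block therefore converge jointly in law to $(B_i(z(s)))_{1\le i\le mK}$. By uniform integrability and dominated convergence, the upper limit of the expectation of (9) is at most

$$\int_0^T\mathbb E\Bigl|\frac1m\sum_{i=1}^{mK}\bigl(B_i(z(s))-\mathbb EB_i(z(s))\bigr)\mathbf 1_i\Bigr|\,ds .$$

For each $i$ and $z$, the sequence $(B_{i+nK}(z))_n$ is stationary and ergodic, being a shift-covariant function of independent identically distributed blocks of marks. So the integral tends to zero as $m\to\infty$. This proves the claim.

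Summing (7) and using (8) now gives $e_n^2\le o_{\mathbb Q}(1)+C\varepsilon\sum_{k\le n}e_{k-1}^2$, uniformly up to the stopping step. Gronwall's inequality shows that, with probability tending to one, no stop occurs, and that $e_N\to0$. ∎

Let $y^k\in\mathbb R^K$ be the vector $(x^k_{k+1},\dots,x^k_{k+K})$ minus its mean. Put $\varrho_k:=(|y^k|^2+\omega^2)^{1/2}$.

**Lemma 5 (Persistence of a Cohort).** *There are a continuous $\psi:(0,\infty)\to[0,\infty)$ and constants $\eta,\rho>0$, independent of $\varepsilon$ and $\sigma$, with the following property. Put $\Phi_k:=\varrho_k+\varepsilon\psi(A_k)$. Whenever $\Phi_0\le\eta$,*

$$\mathbb Ee^{\rho\Phi_K/\omega}\le\Bigl(1-\frac{c\varepsilon}\omega\Bigr)e^{\rho\Phi_0/\omega}+\frac{C\varepsilon}\omega. \tag{10}$$

*Proof.* Write $y=y^0$, $\beta=(\beta_1,\dots,\beta_K)$ and $\xi=(\xi_1,\dots,\xi_K)$. Apply (4) for $K$ steps, with $z_1=\dots=z_K$ equal to the mean of $x^0_1,\dots,x^0_K$. At step $k$, the coefficient $u_k$ differs from $y_k$ by at most $C(\varepsilon|\beta|+\sigma)$. Hence, for some $C_0\ge K$,

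$$\varrho_K^2\le\varrho_0^2+2\langle y,\varepsilon\beta+\sigma\xi\rangle+C_0(\varepsilon^2|\beta|^2+\sigma^2). \tag{11}$$

We first derive a crude bound that is linear in $\beta$. The number $P:=\varrho_0+(\sigma\langle y,\xi\rangle+C_0\sigma^2)/\varrho_0$ is at least $\varrho_0/2$, because $\varrho_0/2+C_0\sigma^2/\varrho_0\ge\sigma\sqrt K$. Squaring then shows that $\varrho_K\le P+C\varepsilon|\beta|$. Also $\sigma^2/\varrho_0\le\varepsilon$. By (3),

$$\varrho_K-\varrho_0\le\frac{\sigma\langle y,\xi\rangle}{\varrho_0}+C_1\varepsilon\Bigl(\log^+\frac1{A_0}+\zeta\Bigr), \tag{12}$$

where $\zeta:=1+\log(1+E_1)+\zeta_2+\dots+\zeta_K$.

Let $M:=8C_1/(1-q)$, and for a large constant $L$ define

$$\psi(A):=(A-L)^++M\log^+\frac1{L^3A}.$$

By (2), $\psi(A_K)\le q\psi(A_0)+\Gamma$, where

$$\Gamma:=\bigl(E_1+\dots+E_K-(1-q)L\bigr)^++M\log^+\frac2{L^3E_K}.$$

This variable has an exponential moment, and $\mathbb E\Gamma\le CL^{-3}$. We now bound $\Phi_K-\Phi_0$ above by a variable $Y$, in two cases.

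**Case 1:** $A_0\notin[L^{-4},2L]$. For large $L$,

$$(1-q)\psi(A_0)-C_1\log^+(1/A_0)\ge\min\{(1-q)L,\,4C_1\log L\}\ge C_1\mathbb E\zeta+\mathbb E\Gamma+1 .$$

By (12), we may take

$$Y:=\sigma\langle y,\xi\rangle/\varrho_0+\varepsilon\bigl[C_1(\zeta-\mathbb E\zeta)+\Gamma-\mathbb E\Gamma-1\bigr],$$

which has mean $-\varepsilon$.

**Case 2:** $A_0\in[L^{-4},2L]$. Take $Y:=\Phi_K-\Phi_0$. Write $C_L$ for constants that may depend on $L$. Define

$$\beta_l^*:=\frac1\theta\log\Bigl(1+\frac{E_l}{a_1+E_1+\dots+E_{l-1}}\Bigr).$$

Here $a_1\le2L$ is determined by the initial state. By Lemma 2,

$$|\beta_l-\beta_l^*|\le s_l-s_1+\tau_l\le C(|y|+\varepsilon|\beta|+\sigma).$$

Since $|y|$ and $\omega$ are at most $\eta$, it follows that $\mathbb E|\beta_l-\beta_l^*|\le C_L\eta$.

For a unit exponential $E$, integration by parts gives $\mathbb E[f(a+E)-f(a)]=\mathbb Ef'(a+E)$. Apply this with $f(x)=\log x$ and then with $f(x)=-1/x$. With Jensen's inequality, we obtain

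$$\mathbb E\beta_l^*-\mathbb E\beta_{l+1}^*=\frac1\theta\,\mathbb E\bigl[(a_1+E_1+\dots+E_{l+1})^{-2}\bigr]\ge\frac1{\theta(2L+K)^2}.$$

The vector $y$ is nondecreasing and sums to zero. Therefore

$$\langle y,\mathbb E\beta^*\rangle=\frac1K\sum_{i<j}(y_j-y_i)(\mathbb E\beta_j^*-\mathbb E\beta_i^*)\le-cL^{-2}|y|.$$

Use (11) and $\varrho_K-\varrho_0\le(\varrho_K^2-\varrho_0^2)/(2\varrho_0)$ to get

$$\mathbb EY\le\varepsilon\Bigl[-cL^{-2}\frac{|y|}{\varrho_0}+C_L\eta+C_L\frac\omega{\varrho_0}+CL^{-3}\Bigr].$$

Fix $L$ large, and then fix $\eta$ small. Here $|y|/\varrho_0\ge1-\omega/\varrho_0$ and $\Phi_0\le C_L\varrho_0$. So in both cases

$$\mathbb EY\le\varepsilon(-c+C\omega/\Phi_0).$$

In both cases we also have $|Y|\le C(\sigma+\varepsilon)(\zeta+\Gamma)$. In Case 2 this follows from the increment bound of Lemma 2. Now $\sigma+\varepsilon\le2\omega$ and $(\sigma+\varepsilon)^2\le2\varepsilon\omega$. For small fixed $\rho$, Taylor's inequality gives

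$$\mathbb Ee^{\rho Y/\omega}\le1+\frac\varepsilon\omega\Bigl(-c\rho+C\rho\frac\omega{\Phi_0}+C\rho^2\Bigr).$$

Choose $\rho$ so that $C\rho^2\le c\rho/4$, and multiply by $e^{\rho\Phi_0/\omega}$. The term in $\omega/\Phi_0$ is absorbed when $\Phi_0/\omega$ is large. Otherwise $1\le\Phi_0/\omega\le C$, and it contributes at most $C\varepsilon/\omega$. This proves (10). ∎

**Lemma 6 (Reaching a Cohort).** *Fix $\kappa>0$ and a compact $I\subset(0,\infty)$, and put $n:=\lceil1/(\varepsilon\omega)\rceil$. For all sufficiently small $\omega$, from every enrollment epoch with $A_0\in I$,*

$$\mathbb P\bigl(\Phi_k\le\eta/2\text{ for some }k\le nK\bigr)\ge e^{-\kappa/\omega}.$$

*Proof.* Suppose the claim fails along a sequence with $\omega\to0$. Set $t_0=0$. Pass to a subsequence along which $x^0\to z\in\mathcal X$, and either $\sigma\le\varepsilon$ throughout or $\sigma>\varepsilon$ throughout. Use type I in the first case and type II in the second.

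By Lemma 3, choose pieces leading from $z$ to a single cluster, with total perturbed duration at most $\kappa/(4K)$. Let $\mathbb Q$ use the corresponding laws in succession. Apply Lemma 4 to each piece in turn, shifting the clock by a whole number of cycles. Since that lemma holds for every sequence of initial states, it also holds for initial states converging in probability with $\log A_0$ tight.

After $O(1/\varepsilon)$ steps, the configuration converges in $\mathbb Q$-probability to a single cluster. After fewer than $K$ further steps, this cluster occupies the indices $k+1,\dots,k+K$, so $\Phi_k\to0$. The event in the lemma thus has $\mathbb Q$-probability at least $1/2$ eventually.

At most $\kappa/(4\varepsilon)$ variables have been altered. The likelihood ratio of one variable has second moment $4/3$ in type I, where $\omega\le2\varepsilon$. It has second moment $1+v\varepsilon^2/\sigma^2$ in type II, where $\omega\le2\sigma^2/\varepsilon$. Both are at most $e^{2\varepsilon/\omega}$.

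By independence and Cauchy–Schwarz, the event has $\mathbb P$-probability at least $\frac14e^{-\kappa/(2\omega)}$. This exceeds $e^{-\kappa/\omega}$ eventually, a contradiction. ∎

### A.3 Proof of Theorem 1

The spread is continuous in $r$. By Lemma 1, it suffices to prove both bounds in the limit model from an arbitrary initial state. By (2), $\mathbb EA_k\le C$ for all large $k$. At most $K(2t+1)$ enrollments occur in any interval of length $t$.

*(i)* Since $D\le1$, we may assume that $h\le1/\omega$. By enlarging $C$, we may also assume that $\omega$ is small. Put

$$\kappa:=\rho\eta/4,\qquad n:=\lceil1/(\varepsilon\omega)\rceil\ge\omega^{-2},\qquad J:=\lceil e^{2\kappa/\omega}\rceil .$$

Fix a large $k$. Divide the $(2J+1)n$ cycles preceding step $k$ into $J$ trials of $2n$ cycles, followed by $n$ further cycles.

Except with probability $CJq^n$, every trial starts with $A\le q^{-n}$. From such a start, (2) shows that after $n$ cycles $A$ lies in a fixed compact set $I$ with probability at least $1/2$. By Lemma 6, the trial then reaches $\Phi\le\eta/2$ with probability at least $e^{-\kappa/\omega}$. So the probability that no trial reaches this level is at most

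$$\bigl(1-\tfrac12e^{-\kappa/\omega}\bigr)^J+CJq^n\le e^{-1/\omega}.$$

Let $k^*$ be the first step in the trials with $\Phi\le\eta/2$. Follow $\Psi_j:=\exp(\rho\Phi_{k^*+jK}/\omega)$ until $\Phi_{k^*+jK}$ first exceeds $\eta$. By (10), the stopped process $\Psi_j-Cj\varepsilon/\omega$ is a supermartingale. The probability of stopping within $3Jn$ cycles is therefore at most

$$e^{-\rho\eta/\omega}\bigl(e^{\rho\eta/(2\omega)}+3CJn\varepsilon/\omega\bigr)\le C\omega^{-2}e^{-\rho\eta/(2\omega)}\le e^{-c/\omega}.$$

Let $k'=k^*+jK$ be the last index of this progression not exceeding $k$. Then $j\ge n$, and iterating (10) gives

$$\mathbb E[\Psi_j;\text{ no stop}]\le(1-c\varepsilon/\omega)^ne^{\rho\eta/\omega}+C\le C .$$

At step $k'$ the spread is at most $2\Phi_{k'}$. Each later search and enrollment increases it by at most $\tau_l+\sigma$. Hence

$$\sup_{t_k\le t<t_{k+1}}D(t)\le2\Phi_{k'}+\sum_{l=k-K+1}^{k+1}(\varepsilon\zeta_l+\sigma).$$

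For all large $k$, this supremum is thus at least $h\omega$ with probability at most $Ce^{-ch}+Ce^{-c/\omega}\le Ce^{-ch}$. Finally, $t_{k+1}-t_k\le2+\zeta_{k+1}$. Apply Cauchy–Schwarz to each interval and sum over $k\le K(2t+1)$ to obtain the time-average bound.

*(ii)* Assume $h<1$, and put $a:=h\min\{\omega,1\}$. The equation for $\log A$ gives

$$\frac1\varepsilon\int_0^t\mathbb EV\,ds=t+\frac1\theta\mathbb E\log\frac{A(t)}{A(0)}\le t+O(\log t),$$

because $\mathbb EA(t)\le A(0)+\mathbb E\int_0^tH\,ds\le A(0)+K(2t+1)$. The long-run mean of $V$ is therefore at most $\varepsilon$.

The spread is constant during a spell with no vacancy, and such a spell lasts at most $3/2$. Hence

$$\bar{\mathbb P}(D\le a)\le\varepsilon+2\nu,$$

where $\nu$ is the upper long-run expected rate of enrollments with $V(t_k)=0$ and $D(t_k)\le a$. We bound $\nu$ in two ways.

*Randomness of searches.* Given the state at $t_{k-1}$, the density of $t_k$ is $He^{-\Lambda}$, where $\Lambda$ is the hazard accumulated since $t_{k-1}$. Since $A\le A_{k-1}+\Lambda$, this density is at most $\theta K(A_{k-1}+1)/\varepsilon$.

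If $V(t_k)=0$, the other slots have remained occupied since $t_{k-1}$. So $t_k-t_{k-1}\le3/2$, and $x^{k-1}_{k+1}$ is still a scheduled departure. If also $D(t_k)\le a$, then $t_k+\sigma\xi_k$ is within $a$ of that date modulo one. Given $\xi_k$, this confines $t_k$ to a set of measure at most $4a$. Thus

$$\nu\le Ca/\varepsilon\le Ch(1+\sigma^2/\varepsilon^2). \tag{13}$$

*Randomness of stays.* Suppose $\sigma>0$, and put $a':=\max\{a,\sigma\}$. We claim that

$$\nu\le Ca'(1+\varepsilon/\sigma^2). \tag{14}$$

This is trivial if $a'\ge1/6$. Otherwise let $f$ be even, one-periodic and continuously differentiable, with

$$f''(x)=\mathbf 1\{\operatorname{dist}(x,\mathbb Z)\le3a'\}-6a'.$$

Then $|f'|\le3a'$. The bounded process $F:=\sum_{i<j}f(r_i-r_j)$ changes at rate at most $3a'KV$ between enrollments. At an enrollment, one coordinate jumps by $\sigma\xi_k$ modulo one. The conditional expected jump of $F$ is therefore at least

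$$\tfrac12(K-1)v\sigma^2\bigl(\mathbf 1\{D(t_k-)\le2a'\}-6a'\bigr).$$

Also, $D(t_k)\le a$ implies $D(t_k-)\le2a'$. Taking long-run averages gives $\frac12(K-1)v\sigma^2(\nu-12Ka')\le3a'K\varepsilon$, which proves (14).

If $\sigma/\varepsilon\le h^{-1/3}$, then (13) gives $\nu\le Ch^{1/3}$. Otherwise $\sigma>\varepsilon$ and $\omega\le2\sigma^2/\varepsilon$. In that case $a(1+\varepsilon/\sigma^2)\le3h$ and $\sigma(1+\varepsilon/\sigma^2)\le\sigma+h^{1/3}$. So (14) gives $\nu\le C(h^{1/3}+\sigma)$. ∎

### A.4 Proof of Corollary 1

If $\sigma^2/\varepsilon\to0$, then $\omega\to0$ and Theorem 1(i) applies. Otherwise $\omega$ is bounded away from zero along a subsequence. Theorem 1(ii), with a small fixed $h$, shows that $D$ then exceeds a positive constant with long-run probability at least $1/2$. ∎

## Appendix B: Proofs from Section 4

### B.1 Proof of Theorem 2

Let $Q$ count unresolved listings, including those under offer. Let $Q_a$ count active listings not yet contacted, and put $\bar Q:=Q/\lambda^2$. Take any sequences $\lambda\to\infty$ and $t_\lambda/\lambda\to\infty$, and let $T_\lambda$ be uniform on $[0,t_\lambda]$. By compactness, along a subsequence $(\bar Q,r)(T_\lambda)$ converges to a law $\mu$ on $[0,\infty]\times[0,1+\sigma]^K$. It suffices to identify $\mu$.

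Without contacts, $Q_a$ would be an $M/M/\infty$ population with arrival rate $\lambda p_0$ and departure rate $\theta$. The number of active contacts per unit time is bounded. Hence $Q_a/\lambda\to p_0/\theta$ in probability, uniformly on bounded intervals after $T_\lambda$. On these intervals the list is nonempty with probability tending to one, so $V_o=V$. Also, $Q$ changes by only $O(\lambda)$ in probability, so $\bar Q$ is asymptotically constant.

A slot holding a phantom offer makes an active contact at rate $\gamma Q_a/(Q-V_o)$. This rate converges to

$$\alpha(\bar Q):=\frac{p_0}{\theta\varepsilon\bar Q}\in[0,\infty].$$

The coupling from §A.1 now shows that, given $\bar Q$, the slots converge to independent alternating renewal processes. Their vacancies are exponential with rate $\alpha(\bar Q)$. Vacancies have length zero if $\bar Q=0$, and they never end if $\bar Q=\infty$.

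Shifting $T_\lambda$ by a fixed time does not change its law asymptotically. So, on $\{\bar Q>0\}$, $\mu$ is invariant for these dynamics. When $0<\alpha<\infty$, the cycle length has a density, and the renewal theorem shows that each slot converges to its stationary law. The conditional law of $r$ is therefore the product of these stationary laws. Each has mass $1/(1+\alpha)$ at zero and density $\frac\alpha{1+\alpha}\mathbb P(1+\sigma\xi>x)$. Including the two extreme cases, the limiting time average of $V$ has conditional mean $K/(1+\alpha(\bar Q))$.

It remains to identify $\alpha$. Let $\varphi\ge0$ be continuous on $[0,\infty]$, and put $F(x):=\int_0^x\varphi$. The process $Q$ starts at zero, rises by one at rate $\lambda$, and falls by one at rate $\gamma V_o$. Dynkin's formula and uniform continuity give

$$\frac\lambda{t_\lambda}\,\mathbb EF(\bar Q(t_\lambda))=\mathbb E\Bigl[\varphi(\bar Q)\Bigl(1-\frac{V_o}\varepsilon\Bigr)\text{ at }T_\lambda\Bigr]+o(1).$$

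Average the right side over a unit time shift and pass to the limit. It converges to

$$\mathbb E_\mu\Bigl[\varphi(\bar Q)\Bigl(1-\frac K{\varepsilon(1+\alpha(\bar Q))}\Bigr)\Bigr].$$

This limit is nonnegative for every $\varphi\ge0$, because $F\ge0$. Since $K>\varepsilon$, there is no mass at $\bar Q=\infty$. If $\varphi$ has compact support in $[0,\infty)$, then $F$ is bounded and the limit is zero. Hence $K/(1+\alpha(\bar Q))=\varepsilon$ almost surely. This gives both the law $\pi^{\otimes K}$ and the utilization. ∎

### B.2 Proof of Corollary 2

As $\omega\to0$, both $\varepsilon$ and $\sigma$ tend to zero. Under ROS, $\pi$ converges to the uniform law on $[0,1]$. The minimum of $K$ independent uniform variables has mean $1/(K+1)$.

Under FCFS, Lemma 1 shows that slot 1 is vacant for a vanishing fraction of time. Its enrollment rate therefore tends to one. Each stay spends time $x$ with $0<r_1\le x$, for every $x\le1-\sigma$. So $r_1$ is asymptotically uniform on $[0,1]$.

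If $D<a$ and $a+\sigma<r_1<1-a$, then every $r_i$ is within $a$ of $r_1$ as a real number. By Theorem 1(i), $\min_ir_i-r_1\to0$ in long-run probability. All these variables are bounded, so the mean of $\min_ir_i$ tends to $1/2$. ∎
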